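# The largest grain from a single micrograph: non-parametric prediction with a sharp extrapolation horizon in the Johnson–Mehl model

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest grain in a component has to be inferred from a polished section that is many orders of magnitude smaller. With independent observations, no method reaches beyond the sample without an assumption on the tail. We show that the spatial dependence between grains can replace such an assumption. We work in the Kolmogorov–Johnson–Mehl–Avrami model of Poisson nucleation and isotropic growth in $d\ge2$ dimensions. The nucleation rate is unknown, subject to a doubling condition and to smoothness of some positive order. From the exact grain boundaries in one planar section of area $N\to\infty$, we consistently estimate the law of the largest grain in any volume up to $N^{2^d-\varepsilon}$. No estimator achieves this uniformly over the class at volume $N^{2^d+\varepsilon}$. Near a rate with Avrami exponent $k$, the sharp exponent is $2k$ in the plane and $k^2-k+2$ in space, which gives $14$ for constant nucleation. We also prove that large grains are nearly spherical, that the metastatistical formula remains valid under this dependence, and that power-law rates give a Gumbel limit.

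**Keywords:** Extreme value theory, Non-parametric statistics, Metastatistics, Johnson–Mehl tessellation, Stereology

---

A metal part can fail at its coarsest grain, but quality control sees only a small flat sample of the part. The size of that grain is therefore an extrapolation, and one needs to know how far the extrapolation can be carried. Classical extreme value theory makes it possible by assuming that the tail of the size distribution is regular [1, 2]. For independent data some such assumption is unavoidable. Altering a tail of mass $o(1/n)$ is invisible in $n$ observations, yet it changes the maximum of a much larger population at will.

The metastatistical approach aims to recover extremes from ordinary events, by estimating their distribution function $F$ and raising it to a power [3, 4]. Sandbichler and Hell [5, 6] made this approach non-parametric and used it to predict the largest grain in molybdenum from micrographs. They give a stability law $m<Cn^{1+\gamma/2}$ in terms of the number of blocks $m$, the block size $n$ and the extreme value index $\gamma$. That law concerns the Hessian of a bandwidth optimisation, and it does not involve the amount of material for which a prediction is made. Their theory treats grains as independent, and they leave the effect of spatial dependence open. Two questions remain. Can a micrograph determine the largest grain in a far larger body without a tail model? If so, how much larger?

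Here we answer both questions for the standard model of nucleation and growth [7–10], with an unknown nucleation rate. The mechanism is geometric. A point stays untransformed until time $r$ if no nucleus appears in a certain cone of base radius $r$. A grain of radius $r$ needs an empty region of base radius $2r$, which is much rarer, but both events are governed by the nucleation rate up to time $r$. The late-transforming points of a small section thus carry the information that determines the largest grains of a large volume. We show that this information can be read from the final grain boundaries, and that nothing beyond it can be learned.

The closest earlier work falls into two groups. For Poisson–Voronoi cells, which arise when all nuclei are born together, Hug, Reitzner and Schneider [11] found the shape and logarithmic tail of large cells, including the factor $2^d$. Calka and Chenavier [12], Chenavier [13] and Otto [14] proved Poisson and Gumbel limits. Schulte and Švarc Petráková [15] treat large inradii of Laguerre cells, and Chiu [16] the completion time of Johnson–Mehl growth. Our Theorem 1 follows their general scheme of an isoperimetric inequality and a Poisson approximation, here for non-convex cells and a general rate. On the statistical side, nucleation rates have been estimated from observed germination times [17]. Van der Jagt, Jongbloed and Vittorietti [18] estimate the weight distribution of a Poisson–Laguerre tessellation non-parametrically, also from sections, when the generators are given. To our knowledge, prediction of extremes beyond the observed window, and its limit, have not been studied for these models.

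## Results

### Holes and grains

Let $d\ge2$, let $B(x,r)$ denote the closed ball, and let $\kappa=\kappa_d$ be the volume of the unit ball. Potential nuclei $(x,t)$ form a Poisson process $\eta$ on $\mathbb R^d\times[0,\infty)$ with intensity $dx\,\lambda(t)\,dt$. Each grows at unit speed, so a point $y$ is transformed at time
$$\tau(y)=\min_{(x,t)\in\eta}\,(t+|y-x|).$$
The grain of a nucleus is the set of points for which it attains this minimum. A time-dependent speed shared by all grains is absorbed by a change of clock.

Put $\lambda=0$ on $(-\infty,0)$ and $L(t)=\int_0^t\lambda$. For $K\ge2$, the class $\mathcal K(K)$ consists of the locally integrable rates $\lambda\ge0$ that satisfy

* **(A1)** $L(K)\ge1/K$, and $L(2t)\le KL(t)$ for $t\ge K$;
* **(A2)** $\int_{-\infty}^t|\lambda(s)-\lambda(s-h)|\,ds\le K(1+t)^Kh^{1/K}$ for $t\ge0$ and $0<h\le1$.

These classes increase with $K$. Their union contains the constant, power-law and exponentially decaying rates, and every non-zero pulse of bounded variation. Constants $c,C>0$ depend only on $d$, $K$ and, where present, $\varepsilon\in(0,1)$. "Large" means above a threshold with the same dependence.

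Two functions govern the problem:
$$\Psi(r)=\kappa\int_0^r(r-s)^d\lambda(s)\,ds,\qquad \Phi(r)=\kappa\int_0^r\big[(2r-s)^d-s^d\big]\lambda(s)\,ds. \tag{1}$$
A given point is untransformed at time $r$ with probability $e^{-\Psi(r)}$, which is the Kolmogorov–Avrami law. A nucleus born at time $0$ captures the whole ball of radius $r$ around it with probability $e^{-\Phi(r)}$. Since $(2r-s)^d\ge s^d+(2r-2s)^d$, we always have $\Phi\ge2^d\Psi$.

### The metastatistical formula under spatial dependence

Let $\nu(v)$ be the mean number of grains per unit volume whose volume exceeds $v\ge0$. The grain-size distribution function is $F=1-\nu/\nu(0)$. Let $M_V$ be the largest volume of a grain whose nucleus lies in a cube of volume $V$.

**Theorem 1 (Large grains).** *Let $\lambda\in\mathcal K(K)$.*

*(a) For large $r$, $\;|\log\nu(\kappa r^d)+\Phi(r)|\le C\,\Phi(r)^{1-c}$.*

*(b) For large $r$, among the grains of volume above $\kappa r^d$, the proportion not contained in the ball of radius $(1+\varepsilon)r$ about their nucleus is at most $e^{-c\Phi(r)}$.*

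*(c) For $V\ge1$,*
$$\sup_v\big|\mathbb P(M_V\le v)-e^{-V\nu(v)}\big|\le CV^{-c}.$$
*The same bound holds with $F(v)^n$ in place of $e^{-V\nu(v)}$, where $n=V\nu(0)$.*

*(d) Suppose $\lambda(t)=\lambda_0t^{a-1}$ with $a>0$. Put $k=d+a$ and $v_V=\inf\{v:V\nu(v)\le1\}$. Then $F$ is in the Gumbel domain of attraction, and as $V\to\infty$,*
$$\mathbb P\Big(\frac kd\,\log V\,\Big(\frac{M_V}{v_V}-1\Big)\le x\Big)\to\exp(-e^{-x}).$$

Part (c) says that large grains do not cluster, so the formula $F^n$ is asymptotically correct. The difficulty lies in estimating $F$ at levels that no observed grain approaches.

### Predicting the largest grain from one section

Let $W$ be an open square of area $N$ in a fixed plane of $\mathbb R^d$. The *micrograph* is the set $\Gamma$ of grain boundaries in $W$, that is, the points where at least two nuclei attain the minimum defining $\tau$. Neither nuclei nor times are observed. Define
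$$\Psi(T_N)=\log N,\qquad \beta_N=\frac{\Phi(T_N)}{\Psi(T_N)}\ge2^d,\qquad \omega=N^{1/\log\log N}. \tag{2}$$
To first order, $T_N$ is the time at which the last point of $W$ is transformed. In Methods we construct an estimator $\hat\nu$ from $\Gamma$ alone. It uses no knowledge of $K$ or $\varepsilon$.

**Theorem 2 (Prediction).** *Let $\lambda\in\mathcal K(K)$ and let $N$ be large. With probability at least $1-C\omega^{-c}$,*
$$\Big|\frac{\hat\nu(v)}{\nu(v)}-1\Big|\le C\omega^{-c}\qquad\text{for all }0\le v\le\kappa\big((1-\varepsilon)T_N\big)^d, \tag{3}$$
*and, simultaneously for all $1\le V\le N^{(1-\varepsilon)\beta_N}$,*
$$\sup_v\big|e^{-V\hat\nu(v)}-\mathbb P(M_V\le v)\big|\le C(\omega^{-c}+V^{-c}). \tag{4}$$

In three dimensions, a section with of order $N$ grains therefore yields exceedance probabilities as small as $N^{-8+\varepsilon}$, with vanishing *relative* error.

### The limits of extrapolation

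**Theorem 3 (Impossibility).** *There is a $K'$, depending only on $K$, with the following property. Let $\lambda\in\mathcal K(K)$, let $N$ be large and let $V\ge N^{(1+\varepsilon)\beta_N}$. Then there are a level $v$ and a rate $\lambda'\in\mathcal K(K')$, differing from $\lambda$ by a smooth function of compact support, such that the two laws of the micrograph are within $N^{-c}$ in total variation, while*
$$\mathbb P_\lambda(M_V\le v)\le N^{-c},\qquad \mathbb P_{\lambda'}\big(M_V>(1-c)v\big)\le N^{-c}.$$
*Consequently, under one of the two rates, any estimator of the distribution function of $M_V$ has uniform error at least $\frac12-N^{-c}$ with probability at least $\frac12-N^{-c}$.*

*This remains true if the positions and birth times of all visible nuclei are revealed, and if $W$ is replaced by a solid cube of volume $N$.*

The boundary between the two regimes is
$$V=N^{\beta_N}. \tag{5}$$
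When $L$ is regularly varying with index $a\ge0$, the function $\Psi$ has index $k=d+a$. This is the *Avrami exponent* of the transformation.

**Corollary 4 (The horizon).** *(a) Let $K$ be sufficiently large and $V=N^b$. The distribution function of $M_V$ can be estimated consistently in the supremum norm, uniformly over $\mathcal K(K)$, if $0<b<2^d$. It cannot if $b>2^d$.*

*(b) If $\lambda\in\mathcal K(K)$ has Avrami exponent $k$, then $\beta_N\to2k$ for $d=2$, and $\beta_N\to k^2-k+2$ for $d=3$.*

| Nucleation | Horizon, $d=2$ | Horizon, $d=3$ |
|---|---|---|
| Pulse or exponentially decaying rate | $N^{4}$ | $N^{8}$ |
| Constant rate | $N^{6}$ | $N^{14}$ |
| Linearly increasing rate | $N^{8}$ | $N^{22}$ |

## Discussion

In this model the aim of the metastatistical approach can be met. A non-parametric estimate built from the whole observed microstructure predicts extremes far outside the sample. The dependence between grains is what makes this possible. It does not alter the formula $F^n$ asymptotically, but it ties the far tail of $F$ to a function that can be measured.

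The horizon is set by the kinetics and is not a function of the extreme value index. All power-law rates have $\gamma=0$ by Theorem 1(d), while their exponents in three dimensions fill the interval $(8,\infty)$. Theorem 1(a) also shows that grain volumes are unbounded, with an exponential or lighter tail. Both a finite endpoint and a log-normal tail, the two parametric forms compared in [5], would be misspecified for them. Finally, by Theorem 3, observing a solid cube of volume $N$ gives no larger exponent than one section of area $N$.

The results have limitations. Poisson nucleation and equal isotropic growth are structural assumptions. They exclude later coarsening and abnormal grain growth, and we do not claim that they describe the sintered specimen of [5]. Exactly simultaneous nucleation is excluded because the rate must be a function. The boundaries are observed without error in one connected window, and we have not analysed pixel or segmentation noise. The statements are asymptotic, and finite-sample performance remains to be studied. It is open what happens in the critical range $V=N^{\beta_N+o(1)}$, and how far one can extrapolate from the list of grain areas alone.

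## Methods

### The estimator

1. **Date the boundaries.** The arcs of $\Gamma$ lie on conics. Their axes and shapes determine $\tau$ on $\Gamma$ up to one additive constant (Lemma S5).

2. **Estimate the untransformed fraction.** Let $J(t)$ be the number of points of $\Gamma$ with $\tau=t$. With $\theta_d=4\pi\big(\kappa_{d-1}/(d\kappa_d)\big)^2$, so that $\theta_2=4/\pi$ and $\theta_3=\pi/4$, put
$$\hat g(t)=\int_t^\infty\sqrt{\frac{J(s)}{\theta_dN}}\;ds,\qquad\hat\Psi=-2\log\hat g. \tag{6}$$
The function $\hat g$ estimates $g=e^{-\Psi/2}$. Let $\hat T$ be the first time at which $\hat g$ falls to $\omega N^{-1/2}$.

3. **Estimate the rate.** Let $h=\omega^{-1/(2d+2)}$ and $\nabla f(t)=f(t)-f(t-h)$. Put
$$\hat\lambda(t)=\frac{\big[\nabla^{d+1}\hat\Psi(t)\big]_+}{d!\,\kappa\,h^{d+1}}\quad\text{for }t\le\hat T,\qquad\hat\lambda(t)=0\quad\text{for }t>\hat T. \tag{7}$$

4. **Predict.** Let $\hat\nu(v)$ be the mean number of grains per unit volume whose volume at time $\hat T$ exceeds $v$, in the model with rate $\hat\lambda$.

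Shifting the clock shifts $\hat\lambda$ and $\hat T$ together and leaves $\hat\nu$ unchanged. The unknown constant in step 1 is therefore irrelevant, and we take it to be zero in the proofs. If step 1 or 2 cannot be carried out, we set $\hat\nu=0$.

---

# Supplementary Information

## S1 Preliminaries

We use two standard results.

*Mecke formula* [19, Theorem 4.4]. Let $\eta$ be a Poisson process with intensity $\mu$ and let $f\ge0$. The expected sum of $f(p_1,\dots,p_j,\eta)$ over distinct points $p_1,\dots,p_j\in\eta$ equals $\int\mathbb Ef(p_1,\dots,p_j,\eta\cup\{p_1,\dots,p_j\})\,d\mu^j$.

*Chen–Stein bound* [20, Theorem 1]. Let $I_j$ be finitely many indicators, each independent of the family $(I_l)_{l\notin\mathcal B_j}$, where $j\in\mathcal B_j$. Then
$$\Big|\mathbb P\Big(\sum I_j=0\Big)-e^{-\sum\mathbb EI_j}\Big|\le\sum_j\sum_{l\in\mathcal B_j}\mathbb EI_j\,\mathbb EI_l+\sum_j\sum_{l\in\mathcal B_j\setminus\{j\}}\mathbb E(I_jI_l).$$

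The function $\tau$ is $1$-Lipschitz, and $\mathbb P(\tau(y)\ge t)=e^{-\Psi(t)}$. Covering $W$ by $CN$ unit balls gives
$$\mathbb P\big(\sup\nolimits_W\tau\ge t+1\big)\le CNe^{-\Psi(t)}. \tag{S1}$$

For any $(x,t)$, whether in $\eta$ or not, put
$$Z(x,t)=\{y:t+|y-x|\le\tau(y)\},\qquad Z^T(x,t)=\{y\in Z(x,t):t+|y-x|\le T\}.$$
These are the grain that $(x,t)$ has when it is added to $\eta$, and its state at time $T$. Both shrink when other nuclei are added or $t$ is increased. By the Lipschitz property, $Z(x,t)$ is star-shaped about $x$, and it is empty unless $\tau(x)\ge t$. The set $Z^T(x,t)$ depends only on nuclei born before $T$ at distance less than $2T$ from $x$. Distinct grains overlap in a null set.

Write $Z_0=Z(0,0)$. The Mecke formula gives
$$\nu(v)=\int\mathbb P(|Z(0,t)|>v)\,\lambda(t)\,dt .$$
Define $\nu^T$ by the same formula with $Z^T$ in place of $Z$.

**Lemma S1.** *For large $r$, $q\ge1$ and $0\le\delta\le1$,*
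$$c\,r^dL(r)\le\Psi(r)\le2^{-d}\Phi(r)\le\kappa r^dL(r)\le Cr^C, \tag{S2}$$
$$\Phi(qr)\ge q^d\Phi(r),\qquad\Phi((1+\delta)r)\le(1+C\delta)\Phi(r), \tag{S3}$$
*and (S3) also holds for $\Psi$. Moreover,*
$$\int_r^\infty e^{-\Psi(t)}\lambda(t)\,dt\le e^{-\Psi(r)/2}. \tag{S4}$$

*Proof.* Taking $h=1$ in (A2) gives $L(t)-L(t-1)\le K(1+t)^K$, so $L(t)\le K(1+t)^{K+1}$. By (A1), $\Psi(r)\ge\kappa(r/2)^dL(r/2)\ge cr^dL(r)$. The rest of (S2) follows from (1).

The integrands in (1), divided by $r^d$, are non-decreasing in $r$, which gives the first part of (S3). The second part follows from $\Psi'(r),\Phi'(r)\le Cr^{d-1}L(r)$ and (S2). The integral in (S4) is at most $\sum_{j\ge0}L(2^{j+1}r)\exp(-2^{jd}\Psi(r))$, and (S2) bounds this as stated. ∎

Since $L(r)\ge1/K$, we have $\Phi(r)\ge cr^d$. Polynomial factors in $r$ can therefore be absorbed into $e^{c\Phi(r)}$, and we do so without comment.

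## S2 An isoperimetric inequality for star-shaped grains

For a compact set $A$ and $s\ge0$, let
$$\mathcal F_s(A)=\{x:\ s+|x-y|<|y|\text{ for some }y\in A\}.$$
A nucleus born at time $s$ in this set would take part of $A$ away from $Z_0$. Put $\phi(s)=\kappa[(2-s)^d-s^d]$ for $s\le1$ and $\phi(s)=0$ for $s\ge1$. Then $\phi$ is Lipschitz, and $\Phi(r)=r^d\int\phi(s/r)\lambda(s)\,ds$.

**Lemma S2.** *Let $A$ be compact and star-shaped about $0$, with $|A|\ge\kappa$. Then $|\mathcal F_s(A)|\ge\phi(s)$ for all $s\ge0$. If also $1+\varepsilon\le\max_{y\in A}|y|\le D$, then $|\mathcal F_s(A)|\ge\phi(s)+c(d,\varepsilon,D)$ for $0\le s\le3/4$, with $c(d,\varepsilon,D)>0$.*

*Proof.* Let $\rho$ be the radial function of $A$ and $\sigma$ the uniform probability on the unit sphere, so that $\int\rho^d\,d\sigma\ge1$. Taking $y=\rho(u)u$ shows that $\mathcal F_s(A)$ contains $\ell u$ whenever $s<\ell<2\rho(u)-s$. Hence
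$$|\mathcal F_s(A)|\ge\kappa\int G_s(\rho^d)\,d\sigma,$$
where $G_s(w)=(2w^{1/d}-s)^d-s^d$ for $w\ge s^d$ and $G_s(w)=0$ otherwise. For $w>s^d$ the derivative $G_s'(w)=2(2-sw^{-1/d})^{d-1}$ is positive and non-decreasing. So $G_s$ is convex and non-decreasing, and Jensen's inequality gives the first claim.

Suppose the second claim fails along a sequence $(A_n,s_n)$. Pass to a subsequence with $s_n\to s$ and $A_n\to A$ in the Hausdorff metric. Then $A$ is star-shaped, $|A|\ge\kappa$, and $A$ contains a point $y_*$ with $|y_*|\ge1+\varepsilon$. Every point of $\mathcal F_s(A)$ lies in $\mathcal F_{s_n}(A_n)$ for large $n$. Fatou's lemma and the first claim give $|\mathcal F_s(A)|=\phi(s)$.

If $0<s\le3/4$, then $G_s$ is strictly convex near $1$, so equality forces $\rho=1$ almost everywhere. Up to a null set, $\mathcal F_s(A)$ then contains the shell $s<|x|<2-s$, which has volume $\phi(s)$. It also contains the open ball about $y_*$ of radius $|y_*|-s$, which protrudes from the shell. This is a contradiction.

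If $s=0$, then $\mathcal F_0(A)=\{\ell u:0<\ell<2h_A(u)\}$, where $h_A(u)=\max_{y\in A}\langle y,u\rangle\ge\rho(u)$. Equality forces $h_A=\rho$ almost everywhere and $\int h_A^d\,d\sigma=1$. Where $h_A(u)=\rho(u)$, the function $u'\mapsto h_A(u')-h_A(u)\langle u,u'\rangle$ is non-negative and vanishes at $u$. The Lipschitz function $h_A$ thus has zero spherical gradient almost everywhere. As $d\ge2$, it is identically $1$, which contradicts $|y_*|>1$. ∎

## S3 The tail of the grain volume

Fix $D=D(d,K)\ge2$ such that $\Psi(Dr/2)\ge3\Phi(r)$ for large $r$. This is possible by Lemma S1.

**Lemma S3.** *For large $r$,*

*(i) $\mathbb P(Z_0\not\subset B(0,r))\le Ce^{-\Psi(r/2)}$;*

*(ii) $\mathbb P(|Z_0|\ge\kappa r^d)\le\exp\big(-\Phi(r)+C\Phi(r)^{d/(d+1)}\big)$;*

*(iii) $\mathbb P\big(|Z_0|\ge\kappa r^d,\ Z_0\not\subset B(0,(1+\varepsilon)r)\big)\le e^{-(1+c)\Phi(r)}$.*

*Proof.* In (i), the star-shaped set $Z_0$ has a point of norm $r$, at which $\tau\ge r$. Take an $r/2$-net of that sphere with at most $C$ points. One of them has $\tau\ge r/2$, and a union bound proves (i).

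For (ii) and (iii), discard the event $Z_0\not\subset B(0,Dr)$, whose probability is at most $Ce^{-3\Phi(r)}$. Put $\delta=\Phi(r)^{-1/(d+1)}$, and take a $\delta r$-net of $B(0,Dr)$ with at most $C\delta^{-d}$ points. For $A\subset B(0,Dr)$, let $S(A)$ consist of the net points within distance $\delta r$ of $A$, and put
$$U(A)=\{(x,s):\ s+|x-y'|<|y'|-2\delta r\text{ for some }y'\in S(A)\}.$$
For $y'\in S(Z_0)$ the Lipschitz property gives $\tau(y')\ge|y'|-2\delta r$. So $U(Z_0)$ contains no nucleus.

By the triangle inequality, the slice of $U(A)$ at time $s$ contains $\mathcal F_{s+4\delta r}(A)$. Let $A$ be compact and star-shaped with $|A|\ge\kappa r^d$. By Lemma S2 and scaling, the expected number of nuclei in $U(A)$ is at least
$$r^d\int\phi(s/r+4\delta)\lambda(s)\,ds\ \ge\ \Phi(r)-C\delta r^dL(r)\ \ge\ (1-C\delta)\Phi(r).$$
If moreover $A\not\subset B(0,(1+\varepsilon)r)$, the second part of Lemma S2 applies for $s\le r/2$, since $4\delta\le1/4$ for large $r$. It adds $cr^dL(r/2)\ge c\Phi(r)$ to this bound.

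There are at most $\exp(C\delta^{-d})$ different sets $U(A)$. Summing their void probabilities proves (ii) and (iii). ∎

The intensity of large grains that are still growing at time $T$ is
$$e^T(v)=\int\mathbb P\big(|Z(0,t)|>v,\ Z(0,t)\ne Z^T(0,t)\big)\,\lambda(t)\,dt .$$
Clearly $0\le\nu(v)-\nu^T(v)\le e^T(v)$.

**Proposition S4.** *For large $r$ and $v=\kappa r^d$, Theorem 1(a) holds, and*
$$\mathbb P(|Z_0|>v)\le\exp\big(C\Phi(r)^{1-c}\big)\,\nu(v), \tag{S5}$$
$$e^T(v)\le e^{-(1+c)\Phi(r)}\qquad\text{for }T\ge(1+\varepsilon)r. \tag{S6}$$
*For large $T$,*
$$e^T(0)\le e^{-c\Phi(T)}. \tag{S7}$$

*Proof.* We have $Z(0,t)\subset Z_0$, and $Z(0,t)$ is non-empty with probability $e^{-\Psi(t)}$. By (S4), birth times $t>Dr$ contribute at most $e^{-3\Phi(r)}$ to $\nu(v)$. The other birth times contribute at most $L(Dr)\,\mathbb P(|Z_0|>v)$. Lemma S3(ii) now gives the upper bound in Theorem 1(a).

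For the lower bound, let $t\le K$ and $r'=r+1+K$. A nucleus $(x,s)$ that takes a point of $B(0,r+1)$ away from $(0,t)$ satisfies $s<r'$ and $s-K<|x|<2r'-s$. The expected number of nuclei in this region is at most
$$\Phi(r')+Cr^{d-1}L(r')\le(1+C/r)\,\Phi(r).$$
Thus $\nu(v)\ge L(K)\exp(-(1+C/r)\Phi(r))$. By (S2), $\Phi(r)/r\le C\Phi(r)^{1-c}$. This proves Theorem 1(a), and (S5) follows from Lemma S3(ii).

Next, if $y\in Z(0,t)$ and $|y'-y|\le t/2$, then $\tau(y')\ge|y|+t/2\ge|y'|$. So $Z_0$ contains a point of norm $|y|+t/2$.

Suppose that $|Z(0,t)|>v$ and $Z(0,t)\ne Z^T(0,t)$, with $T\ge(1+\varepsilon)r$. The point $y$ of $Z(0,t)$ farthest from $0$ has $|y|\ge r$ and $|y|+t>(1+\varepsilon)r$. Averaging gives $|y|+t/2>(1+\varepsilon/2)r$. The event in Lemma S3(iii) therefore occurs, with $\varepsilon/2$ in place of $\varepsilon$. Integrating over $t$ as in the first paragraph proves (S6).

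Finally, $Z(0,t)\ne Z^T(0,t)$ implies $Z_0\not\subset B(0,T/2)$. Lemma S3(i) and (S4) give $e^T(0)\le CL(T)e^{-\Psi(T/4)}+e^{-\Psi(T)/2}$, which proves (S7). ∎

Theorem 1(b) follows from Theorem 1(a) and (S6). We also record that $c\le\nu(0)\le C$, by Theorem 1(a) and (S4).

## S4 The law of the largest grain

### Proof of Theorem 1(c)

Fix $\varepsilon_0\le1/8$ with $(1+\varepsilon_0)^d-1<20^{-d}$. Let $v=\kappa r^d$ and $T=(1+\varepsilon_0)r$. Call a nucleus $(x,t)$ *big* if $|Z^T(x,t)|>v$.

*Big nuclei rarely come in pairs.* Add two nuclei $(x_1,t_1)$ and $(x_2,t_2)$ to $\eta$, and suppose that both are big. Their grains at time $T$ overlap in a null set and lie in the balls $B(x_i,T)$.

If $|x_1-x_2|<3r/2$, these balls share a ball of radius $r/4$. Their union then has volume at most $2\kappa T^d-\kappa(r/4)^d<2v$, which is impossible. Hence $|x_1-x_2|\ge3r/2$.

Put $y_0=x_2+0.95\,r\,(x_2-x_1)/|x_2-x_1|$. The ball $B(y_0,r/20)$ lies in $B(x_2,T)$ and has volume greater than $\kappa T^d-v$. It must therefore meet the second grain, which gives $\tau(y_0)\ge0.85\,r$.

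Removing nuclei only increases $\tau$. So the following two events occur for $\eta$ itself:
$$|Z^T(x_1,t_1)|>v\qquad\text{and}\qquad\tau(y_0)\ge r/5 .$$
They are independent, because $|y_0-x_1|\ge2.45\,r\ge2T+r/5$. Their joint probability is at most $\mathbb P(|Z_0|>v)\,e^{-\Psi(r/5)}$, and $\Psi(r/5)\ge c\Phi(r)$. By the Mecke formula and Lemma S3(ii), the expected number of pairs of big nuclei in the cube of volume $V$ at distance at most $CT$ is bounded by
$$CVT^dL(T)^2\,\mathbb P(|Z_0|>v)\,e^{-\Psi(r/5)}\le Ve^{-(1+c)\Phi(r)}. \tag{S8}$$

*Poisson approximation.* Suppose $V\ge T^d$. Divide the cube into equal cubes of side between $T$ and $2T$. Let $I_j$ indicate that the $j$th cube contains a big nucleus, and let $\mathcal B_j$ index the cubes within distance $4T$ of it.

The first Chen–Stein sum is at most $CVT^d\nu(v)^2$. The second sum is bounded by (S8), and so is $V\nu^T(v)-\sum\mathbb EI_j\ge0$. Replacing grains at time $T$ by final grains changes $\mathbb P(\sum I_j=0)$ and $e^{-V\nu^T(v)}$ by at most $Ve^T(v)$. With (S6) we obtain, for some $0<c_1<1$ and large $r$,
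$$\big|\mathbb P(M_V\le v)-e^{-V\nu(v)}\big|\le Ve^{-(1+c_1)\Phi(r)}.$$

For large $V$, apply this when $(1-c_1/3)\log V\le\Phi(r)\le2\log V$. The error is then at most $V^{-c_1/3}$. By Theorem 1(a), $e^{-V\nu(v)}$ is within $V^{-c}$ of $0$ at the left end of this range, and within $V^{-c}$ of $1$ at the right end. Monotonicity in $v$ extends the bound to all $v$.

The statement about $F^n$ follows from $0\le e^{-np}-(1-p)^n\le np^2e^{-np}\le1/n$, which holds for $n\ge1$ and $0\le p\le1$. ∎

### Proof of Theorem 1(d)

Let $v=\kappa r^d\to\infty$, and let $\delta=\delta(r)\ge0$ satisfy $\delta\,\Phi(r)\to\xi\in[0,\infty)$. Indicating the rate by a subscript, we claim that
$$\nu_{(1+\delta)\lambda}(v)/\nu_\lambda(v)\to e^{-\xi}. \tag{S9}$$

Realise the larger rate by adding to $\eta$ an independent process $\eta'$ of rate $\delta\lambda$. Then $\nu_{(1+\delta)\lambda}(v)$ is $1+\delta$ times the $\lambda$-integral of the probability that $Z(0,t)$ has volume above $v$ both before and after $\eta'$ is added. Fix a small $\varepsilon$ and put $T=(1+\varepsilon)r$. By (S6), up to an error $o(\nu_\lambda(v))$, we may restrict to those $(t,\eta)$ for which $|Z(0,t)|>v$ and $Z(0,t)=Z^T(0,t)$. For these, $t\le\varepsilon r$ and $Z(0,t)\subset B(0,T-t)$.

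A nucleus $(x,s)$ of $\eta'$ can change this grain only if $s<T$ and $s-\varepsilon r<|x|<2T-s$. The expected number of such nuclei is at most $\delta(1+C\varepsilon)\Phi(r)$, with $C$ independent of $\varepsilon$.

Conversely, put $\alpha=4((1+\varepsilon)^d-1)^{1/d}$ and consider a nucleus with $s+\alpha r<|x|<2r-s-\alpha r$. For $y_0=(1-\alpha/4)\,r\,x/|x|$ we have
$$|y_0|-|x-y_0|-s=\min(|x|,\,2|y_0|-|x|)-s>\alpha r/2 .$$
This nucleus therefore takes the whole ball $B(y_0,\alpha r/4)\subset B(0,T)$. The remaining volume is at most $\kappa T^d-\kappa(\alpha r/4)^d=v$. The expected number of such nuclei in $\eta'$ is
$$\delta r^d\int\phi(s/r+\alpha)\lambda(s)\,ds\ge\delta(1-C\alpha)\Phi(r).$$

So the conditional probability that the volume stays above $v$ lies between $e^{-\delta(1+C\varepsilon)\Phi(r)}$ and $e^{-\delta(1-C\alpha)\Phi(r)}$. Letting $r\to\infty$ and then $\varepsilon\to0$ proves (S9).

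Dilating space and time by $q$ maps the process of rate $q^k\lambda$ to the process of rate $\lambda$. Hence $\nu_\lambda(q^dv)=q^{-d}\nu_{q^k\lambda}(v)$. Put $A(v)=dv/(k\Phi(r))$, and choose $q$ with $q^dv=v+(\xi+o(1))A(v)$ and $q\ge1$. Then (S9), with $\delta=q^k-1$, gives
$$\nu\big(v+(\xi+o(1))A(v)\big)/\nu(v)\to e^{-\xi}.$$
Applying this at the point $v-\xi A(v)$ extends it to negative $\xi$. This limit characterises the Gumbel domain [1, Theorem 1.2.5]. It also gives $V\nu(v_V)\to1$, and then Theorem 1(a) gives $A(v_V)\sim dv_V/(k\log V)$. Part (c) completes the proof. ∎

## S5 Reading the kinetics from the boundaries

**Lemma S5.** *Almost surely, if at least three grains meet $W$ in positive area, then $\Gamma$ determines $\tau|_\Gamma$ up to an additive constant.*

*Proof.* Let nucleus $i$ have birth time $t_i$, projection $\xi_i$ on the plane and distance $z_i$ from it. Its arrival time at a point $y$ of the plane is
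$$f_i(y)=t_i+\sqrt{|y-\xi_i|^2+z_i^2}.$$
Only finitely many nuclei matter in $W$. Almost surely the $t_i$ are distinct and no three $\xi_i$ are collinear. By Sard's theorem, $0$ is almost surely a regular value of every $f_i-f_j$.

Put $\Delta=t_j-t_i$. On $\{f_i=f_j\}$, subtracting the squares of $f_i-t_i$ and $f_j-t_j$ gives
$$f_i(y)-t_i=\langle y-\xi_i,e\rangle+q,\qquad e=\frac{\xi_j-\xi_i}{\Delta},\qquad q=\frac{\Delta^2-|\xi_j-\xi_i|^2+z_i^2-z_j^2}{2\Delta}.$$
In coordinates with origin $\xi_i$ and first axis along $e$, this set therefore lies on the conic
$$y_2^2=(|e|^2-1)\,y_1^2+2|e|q\,y_1+q^2-z_i^2. \tag{S10}$$
Almost surely $|e|\notin\{0,1\}$, and the discriminant $q^2+(|e|^2-1)z_i^2$ is non-zero. If non-empty, (S10) is then a non-circular ellipse or a non-degenerate hyperbola. Its major or transverse axis is the line through $\xi_i$ and $\xi_j$.

Different pairs thus give different conics. Apart from finitely many points, $\Gamma$ consists of arcs. Each arc lies on the conic of exactly one pair $\{i,j\}$, has $i$ on one side and $j$ on the other, and determines its conic.

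Call the components of $W\setminus\Gamma$ *profiles*. Each profile is owned by one nucleus. Two profiles are adjacent if they share an arc. The adjacency graph is connected, because removing finitely many points does not disconnect $W$. Call a profile *resolved* if it borders arcs of two different conics. If no profile were resolved, connectivity would put all arcs on one conic, and there would be at most two owners. So a resolved profile exists.

For a resolved profile with owner $i$, the axes of the two conics meet exactly at $\xi_i$. The coefficients of (S10) then give in turn $|e|$, $q^2$ and $z_i$. Hence the function $f_i-t_i$ is determined on the whole plane.

Choose one resolved profile and fix its birth time arbitrarily. Call a profile *dated* once the function $f$ of its owner is known on this clock, and apply two rules repeatedly.

* A resolved profile adjacent to a dated one becomes dated, since $\tau$ is continuous across their common arc.
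* Let an unresolved profile be adjacent to a dated profile with owner $j$. All its arcs lie on one conic, so all its neighbours have owner $j$. They become dated.

By connectivity, in the end every profile is dated or has only dated neighbours. Every arc then borders a dated profile, and $\tau$ is known on it. ∎

The next lemma starts from the classical mean number of exposed crossings in a Boolean model of discs [21].

**Lemma S6.** *With $g=e^{-\Psi/2}$, we have $\mathbb EJ(t)=\theta_dN\,g'(t)^2$. For large $N$,*
$$\mathbb E\sup_t|\hat g(t)-g(t)|\le C(\log N)^CN^{-1/2}.$$

*Proof.* At time $t$, a nucleus born at time $s$ at distance $z<t-s$ from the plane traces a circle of radius $\sqrt{(t-s)^2-z^2}$ in it. Almost surely, $J(t)$ is the number of crossings in $W$ of two such circles that are not inside a third. The mean sum of the radii per unit area is
$$m(t)=\frac{\kappa_{d-1}}2\int_0^t(t-s)^{d-1}\lambda(s)\,ds=\frac{\kappa_{d-1}}{2d\kappa_d}\,\Psi'(t).$$
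Circles of radii $\rho_1,\rho_2$ cross twice when the difference of their centres lies in an annulus of area $4\pi\rho_1\rho_2$. A given point is uncovered with probability $e^{-\Psi(t)}$. The Mecke formula gives
$$\mathbb EJ(t)=\tfrac12\cdot8\pi N\,m(t)^2e^{-\Psi(t)}=\theta_dN\,g'(t)^2 .$$

Divide $W$ into equal squares $Q$ of side between $1$ and $2$, and let $J_Q$ be the count in $Q$. It depends only on the nuclei born before $t$ within distance $t$ of $Q$. Their number $Y$ is Poisson with mean at most $C(1+t)^C$, and $J_Q\le Y^2$.

Apply the Mecke formula to $\mathbb E(J_QY^2)$. The two added nuclei raise $Y$ by two, and conditioning on a point being uncovered only lowers $Y$ stochastically. Hence $\mathbb EJ_Q^2\le\mathbb EJ_Q\cdot\mathbb E(Y+2)^2$. Each $J_Q$ is independent of all but $C(1+t)^2$ of the others, so
$$\operatorname{Var}J(t)\le C(1+t)^C\,\mathbb EJ(t).$$
Since $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$, it follows that
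$$\mathbb E\big|\sqrt{J(t)}-\sqrt{\mathbb EJ(t)}\big|\le\min\Big(C(1+t)^C,\ 2\sqrt{\mathbb EJ(t)}\Big).$$

Now $g(t)=\int_t^\infty|g'|$. Integrate the first bound over $[0,T_N]$ and the second over $[T_N,\infty)$. This gives
$$\mathbb E\sup_t|\hat g-g|\le C\,T_N^C\,N^{-1/2}+2g(T_N).$$
Finally, $T_N\le C(\log N)^{1/d}$ and $g(T_N)=N^{-1/2}$. ∎

## S6 Proof of Theorem 2

If at most two grains meet $W$ in positive area, one of them covers area $N/2$, so $\sup_W\tau\ge\sqrt{N/(2\pi)}$. By (S1) this has probability less than $1/N$ for large $N$. By Lemmas S5 and S6 and Markov's inequality, outside an event of probability $C\omega^{-c}$ the boundaries can be dated and
$$\sup_t|\hat g(t)-g(t)|\le\omega^{1/4}N^{-1/2}.$$
The rest of the proof is deterministic. Probabilities below refer to fresh copies of the model, with $\hat\lambda$ and $\hat T$ held fixed.

**Step 1: the rate.** For $t\le\hat T$ we have $\hat g(t)\ge\omega N^{-1/2}$, so
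$$|\hat\Psi(t)-\Psi(t)|\le C\omega^{-3/4}.$$
In particular $\Psi(\hat T)=\log N-2\log\omega+o(1)$. By (S3), $(1-o(1))T_N\le\hat T\le T_N$.

The function $\Psi$ is $d!\,\kappa$ times the $(d+1)$-fold integral of $\lambda$. Hence $\nabla^{d+1}\Psi=d!\,\kappa\,h^{d+1}\,\lambda*b_h$, where $b_h$ is the density of a sum of $d+1$ independent uniform variables on $[0,h]$. As $h^{-(d+1)}=\omega^{1/2}$, we get $|\hat\lambda-\lambda*b_h|\le C\omega^{-1/4}$ on $[0,\hat T]$. Together with (A2), this gives
$$\Delta:=\int_0^{\hat T}|\hat\lambda-\lambda|\le C(\log N)^C\big(\omega^{-1/4}+h^{1/K}\big)\le C\omega^{-c}. \tag{S11}$$
Moreover $\hat\lambda=0$ on $(-\infty,0]$, because $\hat g$ is constant there.

**Step 2: an absolute error in the rate gives a relative error in the tail.** Fix $v=\kappa r^d$ with $r\le T_N$. Let $p(t)$, $\hat p(t)$ and $p^*(t)$ be the probabilities of $\{|Z^{\hat T}(0,t)|>v\}$ under the rates $\lambda$, $\hat\lambda$ and $\max(\lambda,\hat\lambda)$.

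The third process is the first plus an independent Poisson process. Adding nuclei can only destroy the event, and it has no effect if none of them falls in $B(0,2\hat T)\times[0,\hat T]$. Therefore
$$p^*(t)\le p(t)\le\exp\big(\kappa(2\hat T)^d\Delta\big)\,p^*(t).$$
The same holds for $\hat p$. So $\hat p(t)=(1+O(\omega^{-c}))\,p(t)$, uniformly in $t$ and $v$.

Since $p(t)\le\mathbb P(|Z_0|>v)$ for $t\ge0$,
$$\Big|\int_0^{\hat T}p\,\hat\lambda-\nu^{\hat T}(v)\Big|\le\Delta\,\mathbb P(|Z_0|>v)\le\Delta\exp\big(C(\log N)^{1-c}\big)\,\nu(v).$$
Here we used (S5) and $\Phi(T_N)\le C\log N$ for large $r$, and $\nu(v)\ge c$ for bounded $r$. The exponential factor is $\omega^{o(1)}$. As $\hat\nu(v)=\int_0^{\hat T}\hat p\,\hat\lambda$, (S11) gives
$$|\hat\nu(v)-\nu^{\hat T}(v)|\le C\omega^{-c}\,\nu(v). \tag{S12}$$

**Step 3: later nucleation does not matter.** Let $r\le(1-\varepsilon)T_N$, so that $\hat T\ge(1+\varepsilon/2)r$ for large $N$. Let $\zeta>0$ be a small constant.

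If $r\le\zeta T_N$, then $\nu(v)\ge e^{-2\Phi(\zeta T_N)}\ge e^{-2\zeta^d\Phi(T_N)}$. By (S7), $e^{\hat T}(v)\le e^{-c\Phi(T_N)}$ with $c$ independent of $\zeta$. For small enough $\zeta$ the ratio $e^{\hat T}(v)/\nu(v)$ is therefore at most $N^{-c}$.

If $r>\zeta T_N$, then (S6) and Theorem 1(a) bound this ratio by $e^{-c\Phi(r)}\le N^{-c}$.

In both cases $0\le\nu(v)-\nu^{\hat T}(v)\le N^{-c}\nu(v)$. With (S12), this proves (3).

**Step 4: the maximum.** By (S3), there is an $\varepsilon'=\varepsilon'(d,K,\varepsilon)>0$ with $\Phi((1-\varepsilon')T_N)\ge(1-\varepsilon/2)\Phi(T_N)$. Put $v_*=\kappa((1-\varepsilon')T_N)^d$.

For $v\le v_*$, apply (3) with $\varepsilon'$. Since $\sup_{x\ge0}|e^{-(1+\delta)x}-e^{-x}|\le C|\delta|$ for $|\delta|\le1/2$, we get
$$|e^{-V\hat\nu(v)}-e^{-V\nu(v)}|\le C\omega^{-c}\qquad\text{for every }V.$$
If $\log V\le(1-\varepsilon)\Phi(T_N)$, then Theorem 1(a) gives $V\nu(v_*)\le N^{-c}$, and hence $V\hat\nu(v_*)\le2N^{-c}$. Both $\nu$ and $\hat\nu$ are non-increasing, so the displayed bound extends to $v>v_*$. Theorem 1(c) now yields (4). ∎

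## S7 Proof of Theorem 3 and Corollary 4

### The alternative rate

Define $R$ by $\Phi(R)=\log V$. Since $\Phi(R)\ge(1+\varepsilon)\Phi(T_N)$, (S3) gives $R\ge(1+c)T_N$. We can thus fix $\delta=\delta(d,K,\varepsilon)\in(0,1/4)$ such that, for large $N$,
$$t_*:=(1-\delta)R\ge(1+\delta)T_N+1 .$$
Let $\chi$ be a fixed smooth probability density supported in $[0,1]$, and put
$$\lambda'(t)=\lambda(t)+L(t_*)\,\chi(t-t_*).$$
The integral of $\lambda'$ lies between $L$ and $2L$, so (A1) holds with $2K$. The integral in (A2) is unchanged for $t\le t_*$. For $t>t_*$ it grows by at most $L(t_*)\|\chi'\|_1h\le CK(1+t)^{K+1}h$. Hence $\lambda'\in\mathcal K(K')$, with $K'$ depending only on $K$.

### The micrographs agree

Couple the two models by adding the extra nuclei to $\eta$. All of them are born after $t_*$. If $\sup_W\tau<t_*$, they change neither $\tau$ on $W$ nor the nuclei that attain it. By (S1) and (S3), the opposite event has probability at most
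$$CNe^{-\Psi(t_*-1)}\le CN^{1-(1+\delta)^d}.$$
The same argument applies to a solid cube of volume $N$.

### The largest grains differ

Let $\Phi_{\lambda'}$ be the function (1) for $\lambda'$. For $(1-\delta/4)R\le r\le R$ and large $N$,
$$\Phi_{\lambda'}(r)\ge\Phi(r)+2^d\kappa\,(r-t_*-1)^dL(t_*)\ge\Phi(r)+c_2\Phi(R),$$
with a constant $c_2>0$. By (S3), we can fix $\delta'\in(0,\delta/4]$ with $\Phi((1-\delta')R)\ge(1-c_2/2)\Phi(R)$. Then $\Phi_{\lambda'}((1-\delta')R)\ge(1+c_2/2)\log V$. Theorem 1(a) for $\lambda'$ and Markov's inequality give
$$\mathbb P_{\lambda'}\big(M_V>\kappa(1-\delta')^dR^d\big)\le V^{-c}.$$
On the other hand, $\Phi((1-\delta'/2)R)\le(1-\delta'/2)^d\log V$. Theorem 1(a) and (c) for $\lambda$ give
$$\mathbb P_\lambda\big(M_V\le\kappa(1-\delta'/2)^dR^d\big)\le CV^{-c}.$$
Since $V\ge N$, this proves the two bounds in Theorem 3, with $v=\kappa(1-\delta'/2)^dR^d$.

The two distribution functions of $M_V$ thus differ by at least $1-2N^{-c}$ at $v$. The two events that an estimator is closer than $\frac12-N^{-c}$ to one or to the other are disjoint. Their probabilities under the respective rates sum to at most $1+N^{-c}$, so one of them is at most $\frac12+N^{-c}$. This completes the proof of Theorem 3. ∎

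### The exponents

Suppose $L$ is regularly varying with index $a\ge0$. The probability measures on $[0,1]$ with distribution functions $L(ru)/L(r)$ converge weakly, as $r\to\infty$, to the law of a variable $U$ with $\mathbb P(U\le u)=u^a$. For $a=0$ this means $U=0$. By (1),
$$\beta_N\to\frac{\mathbb E[(2-U)^d-U^d]}{\mathbb E(1-U)^d},\qquad\mathbb E(1-U)^j=\frac{j!}{(a+1)\cdots(a+j)} .$$
The identities $(2-u)^2-u^2=4(1-u)$ and $(2-u)^3-u^3=6(1-u)+2(1-u)^3$ give Corollary 4(b).

For Corollary 4(a), consistency when $0<b<2^d$ follows from Theorem 2 and $\beta_N\ge2^d$. The rate $\lambda=\mathbf 1_{[0,1]}$ belongs to $\mathcal K(2)$ and has $a=0$, so $\beta_N\to2^d$. Applying Theorem 3 to this rate shows that consistency fails for $b>2^d$ whenever $K\ge K'(2)$. ∎

## References

1. de Haan, L. & Ferreira, A. *Extreme Value Theory: An Introduction* (Springer, 2006).
2. de Valk, C. Approximation of high quantiles from intermediate quantiles. arXiv:1307.6501.
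3. Marani, M. & Ignaccolo, M. A metastatistical approach to rainfall extremes. *Adv. Water Resour.* **79**, 121–126 (2015).
4. Zorzetto, E., Botter, G. & Marani, M. On the emergence of rainfall extremes from ordinary events. *Geophys. Res. Lett.* **43**, 8076–8082 (2016).
5. Sandbichler, M. & Hell, T. The data-driven extreme value distribution: non-parametric tail estimation with a derived stability criterion. arXiv:2606.12174 (2026).
6. Sandbichler, M. & Hell, T. Data driven extreme value distribution estimation: derivation of the mean integrated squared error, optimal bandwidth selection and stability conditions. arXiv:2605.21416 (2026).
7. Kolmogorov, A. N. On the statistical theory of the crystallization of metals. *Izv. Akad. Nauk SSSR Ser. Mat.* **1**, 355–359 (1937).
8. Johnson, W. A. & Mehl, R. F. Reaction kinetics in processes of nucleation and growth. *Trans. AIME* **135**, 416–458 (1939).
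9. Avrami, M. Kinetics of phase change. I. General theory. *J. Chem. Phys.* **7**, 1103–1112 (1939).
10. Møller, J. Random Johnson–Mehl tessellations. *Adv. Appl. Probab.* **24**, 814–844 (1992).
11. Hug, D., Reitzner, M. & Schneider, R. Large Poisson–Voronoi cells and Crofton cells. *Adv. Appl. Probab.* **36**, 667–690 (2004).
12. Calka, P. & Chenavier, N. Extreme values for characteristic radii of a Poisson–Voronoi tessellation. *Extremes* **17**, 359–385 (2014).
13. Chenavier, N. A general study of extremes of stationary tessellations with examples. *Stoch. Process. Appl.* **124**, 2917–2953 (2014).
14. Otto, M. Poisson approximation of Poisson-driven point processes and extreme values in stochastic geometry. arXiv:2005.10116 (2020).
15. Schulte, M. & Švarc Petráková, M. Point process convergence of large inradii of Poisson–Laguerre tessellations. arXiv:2609.20750 (2026).
16. Chiu, S. N. Limit theorems for the time of completion of Johnson–Mehl tessellations. *Adv. Appl. Probab.* **27**, 889–910 (1995).
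17. Chiu, S. N., Quine, M. P. & Stewart, M. Nonparametric and parametric estimation for a linear germination-growth model. *Biometrics* **56**, 755–760 (2000).
18. van der Jagt, T., Jongbloed, G. & Vittorietti, M. Nonparametric inference for Poisson–Laguerre tessellations. arXiv:2501.08810 (2025).
19. Last, G. & Penrose, M. *Lectures on the Poisson Process* (Cambridge University Press, 2017).
20. Arratia, R., Goldstein, L. & Gordon, L. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17**, 9–25 (1989).
21. Hall, P. *Introduction to the Theory of Coverage Processes* (Wiley, 1988).
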